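# A Short Contraction Proof for Stock-Augmented Distributional Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the guarantees of Ávila Pires et al. (2025) for distributional value iteration and policy iteration with stock augmentation. The original analysis works around the fact that the greedy distributional update is not a contraction in Wasserstein distance. We show that this update is a contraction in a one-sided distance built from the objective. Three uses of this fact prove the value iteration theorem, in the finite-horizon and discounted cases together. The argument also sharpens the bound for greedy policies and corrects one boundary case of the finite-horizon statement.

**Keywords:** distributional reinforcement learning, dynamic programming, stock-augmented Markov decision process, contraction

## 1 Introduction

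Reinforcement learning usually ranks the policies of a Markov decision process (MDP; Puterman, 1994) by their mean return. Other goals, such as limiting risk or landing near a target, depend on the whole return distribution. Ávila Pires et al. (2025) showed that dynamic programming (DP) handles many such goals. Their methods use distributions as iterates, and add to the state a running account of past rewards called *stock* (Bäuerle and Ott, 2011).

Classic value iteration is easy to analyze because its update is a contraction (Denardo, 1967). The distributional update is not a Wasserstein contraction, since two equally good actions can have very different return distributions (Bellemare et al., 2017). The original proof therefore takes a longer route, through nine auxiliary results.

We show that a different distance removes the obstacle. Our distance measures only how much worse one iterate can be than another, when both are used as continuations after the same initial decisions. Equally good iterates are then at distance zero, so tie-breaking is harmless and the classic argument applies.

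### 1.1 Paper Summary and Contributions

1. We prove the value and policy iteration theorems (Theorems 6 and 8 of Ávila Pires et al., 2025) from one contraction inequality.
2. We replace the original reduction from history-based to Markov policies by a brief argument that uses no property of the objective.
3. We improve the discounted bound for greedy policies. We also show that the published finite-horizon claim about the iterates needs either one more iteration or a zero initialization at terminal states.

### 1.2 Paper Outline

Section 2 sets up the problem. Section 3 states the theorems, derives them from two lemmas, and discusses earlier work. Section 4 concludes. Appendix A proves the two lemmas, and Appendix B settles an integrability point that the original analysis leaves implicit.

## 2 Preliminaries

The MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, rewards in $\mathcal C\doteq\mathbb R^m$, and a discount $\gamma\in(0,1]$. The *augmented state* is $X_t=(S_t,C_t)\in\mathcal X\doteq\mathcal S\times\mathcal C$. The pair $(R_{t+1},S_{t+1})$ is drawn from a kernel depending on $(X_t,A_t)$, and $\mathbb E(\|R_{t+1}\|_1\mid X_t,A_t)$ is uniformly bounded. The *stock* evolves as $C_{t+1}=(C_t+R_{t+1})/\gamma$, so
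$$
\gamma^tC_t=C_0+\sum_{i<t}\gamma^iR_{i+1}. \tag{1}
$$

A state is *terminal* if it is absorbing and gives zero reward under every action. The MDP has *finite horizon* $H$ if $H$ is the least positive integer such that $S_H$ is almost surely terminal, for every start and every policy. We always assume that the horizon is finite or that $\gamma<1$. The return $\sum_t\gamma^tR_{t+1}$ then converges almost surely and has uniformly bounded first moment. Policies, kernels and the set of terminal states are understood to be measurable.

We write $\Pi$ for the stationary policies $\sigma:\mathcal X\to\Delta(\mathcal A)$, $\Pi_{\mathrm M}$ for the Markov policies $\pi=(\sigma_0,\sigma_1,\ldots)$ with $\sigma_t\in\Pi$, and $\Pi_{\mathrm H}$ for the history-based policies.

Let $\mathcal D$ be the set of distributions on $\mathcal C$ with finite first moment, and let $\mathrm w$ be the 1-Wasserstein distance. We use its dual form (Villani, 2009, Remark 6.5):
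$$
\mathrm w(\nu,\nu')=\sup\Big\{\textstyle\int g\,d\nu-\int g\,d\nu' : g\text{ is 1-Lipschitz for }\|\cdot\|_1\Big\}. \tag{2}
$$
The space $\mathcal E$ of *return distribution functions* consists of the kernels $\eta:\mathcal X\to\mathcal D$ with uniformly bounded first moments. On $\mathcal E$ we set $\overline{\mathrm w}(\eta,\eta')\doteq\sup_x\mathrm w(\eta(x),\eta'(x))$, which is finite. For a policy $\pi$, the function $\eta^\pi\in\mathcal E$ maps $x$ to the law of the return from $X_0=x$.

For $\sigma\in\Pi$, the *distributional Bellman operator* $T_\sigma:\mathcal E\to\mathcal E$ is defined as follows. At terminal states, $(T_\sigma\eta)(x)=\delta_0$. Elsewhere, $(T_\sigma\eta)(x)$ is the law of $R_1+\gamma G$, where $X_0=x$, $A_0\sim\sigma(x)$, and $G\sim\eta(X_1)$ given the transition. The Markov property gives
$$
\eta^\pi=T_{\sigma_0}\eta^{\pi^+}\qquad\text{for }\pi=(\sigma_0,\sigma_1,\ldots),\quad \pi^+\doteq(\sigma_1,\sigma_2,\ldots). \tag{3}
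$$
In particular, $\eta^\sigma=T_\sigma\eta^\sigma$ for stationary $\sigma$.

A functional $K:\mathcal D\to\mathbb R$ specifies the objective. We write $K(G)$ for $K$ applied to the law of $G$, and define
$$
(F\eta)(s,c)\doteq K(c+G)\ \text{ with }G\sim\eta(s,c),\qquad F^*\doteq\sup_{\pi\in\Pi_{\mathrm H}}F\eta^\pi .
$$
Suprema of functions on $\mathcal X$, and inequalities between them, are pointwise. We write $\eta\preceq\eta'$ when $F\eta\le F\eta'$.

## 3 Distributional Dynamic Programming

We state the guarantees first. The conditions on $K$, which are the original ones, are recalled in Section 3.3.

### 3.1 Distributional Value Iteration

**Theorem 1 (Distributional Value Iteration).** *Let $K$ be indifferent to mixtures and to $\gamma$. Suppose that $\eta_0,\eta_1,\ldots\in\mathcal E$ and $\bar\pi_0,\bar\pi_1,\ldots\in\Pi$ satisfy, for $n\ge0$,*
$$
F\eta_{n+1}=FT_{\bar\pi_n}\eta_n=\sup_{\sigma\in\Pi}FT_\sigma\eta_n .
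$$

*Finite-horizon case: We have $F\eta^{\bar\pi_n}=F^*$ for $n\ge H$, and $F\eta_n=F^*$ for $n\ge H+1$. If $\eta_0=\delta_0$ at terminal states, both equalities hold one iteration earlier.*

*Discounted case ($\gamma<1$): If $K$ is $L$-Lipschitz, then for $n\ge0$,*
$$
F^*-F\eta_n\le L\gamma^n\sup_{\pi\in\Pi_{\mathrm M}}\overline{\mathrm w}(\eta_0,\eta^\pi), \tag{4}
$$
$$
F^*-F\eta^{\bar\pi_n}\le L\gamma^{n+1}\Big(\frac1{1-\gamma}\inf_{\sigma\in\Pi}\overline{\mathrm w}(T_\sigma\eta_0,\eta_0)+\sup_{\pi\in\Pi_{\mathrm M}}\overline{\mathrm w}(\eta_0,\eta^\pi)\Big). \tag{5}
$$

*Comparison to the original bounds in the discounted case.* Equation 4 is the original bound. Equation 5 implies the original greedy bound, which has $\gamma^n$ in place of $\gamma^{n+1}$ and a supremum in place of the infimum.

*Comparison in the finite-horizon case.* The original statement asserts both equalities for all $n\ge H$ and all $\eta_0$. Theorem 1 covers all of this except the claim $F\eta_H=F^*$ when $\eta_0$ differs from $\delta_0$ at a terminal state, and that claim is false.

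To see this, let $K$ be the mean, and take two states, with $s$ leading to a terminal state at zero reward. Then $H=1$ and $F^*(s,c)=c$. However, $\eta_0\equiv\delta_1$ gives $(F\eta_1)(s,c)=c+\gamma$.

### 3.2 Distributional Policy Iteration

The policy iteration theorem holds exactly as published.

**Theorem 2 (Distributional Policy Iteration).** *Let $K$ be indifferent to mixtures and to $\gamma$. Suppose that $\pi_0,\pi_1,\ldots\in\Pi$ satisfy $FT_{\pi_{n+1}}\eta^{\pi_n}=\sup_{\sigma\in\Pi}FT_\sigma\eta^{\pi_n}$ for $n\ge0$.*

*Finite-horizon case: We have $F\eta^{\pi_n}=F^*$ for $n\ge H$.*

*Discounted case ($\gamma<1$): If $K$ is $L$-Lipschitz, then for $n\ge0$,*
$$
F^*-F\eta^{\pi_n}\le L\gamma^n\sup_{\pi\in\Pi_{\mathrm M}}\overline{\mathrm w}(\eta^{\pi_0},\eta^\pi).
$$

### 3.3 Conditions Overview

**Definition 3 (Ávila Pires et al., 2025, Definitions 9–11).** The functional $K$ is:

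- *indifferent to mixtures* if $K(\int\eta\,d\lambda)\le K(\int\eta'\,d\lambda)$ for every distribution $\lambda$ on $\mathcal X$, whenever $\eta,\eta'\in\mathcal E$ satisfy $K\eta(x)\le K\eta'(x)$ for all $x$;
- *indifferent to $\gamma$* if $K(G)\le K(G')$ implies $K(\gamma G)\le K(\gamma G')$;
- *$L$-Lipschitz* if $|K\nu-K\nu'|\le L\,\mathrm w(\nu,\nu')$ for all $\nu,\nu'\in\mathcal D$.

Both the original proof and ours apply the first condition to distributions shifted by the stock, whose first moments are not uniformly bounded. Lemma 7 in Appendix B justifies this.

### 3.4 Analysis

The stock turns the return into a limit of functions of the current augmented state. This is enough to dispose of history-based policies.

**Lemma 4 (Markov Policies Suffice).** *For every $\rho\in\Pi_{\mathrm H}$ and $x\in\mathcal X$, some $\pi\in\Pi_{\mathrm M}$ has $\eta^\pi(x)=\eta^\rho(x)$. Hence $F^*=\sup_{\pi\in\Pi_{\mathrm M}}F\eta^\pi$.*

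We now define the distance. Let $\mathcal P_k$ be the set of compositions $T_{\sigma_0}\cdots T_{\sigma_{k-1}}$ with $\sigma_i\in\Pi$, where $\mathcal P_0$ contains only the identity.

**Definition 5 (Shortfall).** In the discounted case, let $\theta\doteq\gamma$ and $\varphi(u)\doteq\max\{u,0\}$. In the finite-horizon case, let $\theta\doteq\frac13$ and $\varphi(u)\doteq\mathbb I(u>0)$. The *shortfall* of $\eta'$ relative to $\eta$ is
$$
q(\eta,\eta')\doteq\sup_{k\ge0,\ P\in\mathcal P_k,\ x\in\mathcal X}\ \theta^{-k}\,\varphi\big((FP\eta)(x)-(FP\eta')(x)\big).
$$

In the finite-horizon case $K$ need not be continuous, so the shortfall records only whether a loss occurs. Any $\theta\in(0,\frac12)$ would work there.

**Lemma 6 (Contraction).** *Under the conditions on $K$ in either case of Theorem 1, the following hold on $\mathcal E$.*

- *(a) $q(\eta,\eta'')\le q(\eta,\eta')+q(\eta',\eta'')$.*
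- *(b) $q(T_\sigma\eta,T_\sigma\eta')\le\theta\,q(\eta,\eta')$ for every $\sigma\in\Pi$.*
- *(c) $q(\eta,\eta')=0$ if and only if $\eta\preceq\eta'$.*
- *(d) In the discounted case, $F\eta-F\eta'\le q(\eta,\eta')\le L\,\overline{\mathrm w}(\eta,\eta')$.*
- *(e) In the finite-horizon case, $q(\eta,\eta')<1$ implies $\eta\preceq\eta'$. Moreover $q(\eta,\eta')\le3^H$, and $q(\eta,\eta')\le3^{H-1}$ if $\eta$ and $\eta'$ agree at terminal states.*

In particular, $q$ is finite. Applying (a)–(c) along the chain $\zeta,\ T_\sigma\eta,\ T_\sigma\eta',\ \zeta'$ gives the inequality that drives the proof:
$$
\zeta\preceq T_\sigma\eta\ \text{ and }\ T_\sigma\eta'\preceq\zeta'\quad\Longrightarrow\quad q(\zeta,\zeta')\le\theta\,q(\eta,\eta'). \tag{6}
$$
If $\zeta$ and $\zeta'$ are greedy updates of $\eta$ and $\eta'$, the premise holds with $\sigma$ greedy for $\eta$. So the greedy update is a $\theta$-contraction in $q$, however ties are broken.

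**Proof of Theorem 1.** By hypothesis,
$$
T_\sigma\eta_n\preceq\eta_{n+1}\preceq T_{\bar\pi_n}\eta_n\qquad\text{for all }\sigma\in\Pi,\ n\ge0. \tag{7}
$$
Let $\pi=(\sigma_0,\sigma_1,\ldots)\in\Pi_{\mathrm M}$. We apply (6) three times, with premises supplied by (3) and (7):
$$
\begin{aligned}
q(\eta^\pi,\eta_{n+1})&\le\theta\,q(\eta^{\pi^+},\eta_n)&&(\sigma=\sigma_0),\\
q(\eta_{n+1},\eta_{n+2})&\le\theta\,q(\eta_n,\eta_{n+1})&&(\sigma=\bar\pi_n),\\
q(\eta_{n+1},\eta^{\bar\pi_n})&\le\theta\,q(\eta_n,\eta^{\bar\pi_n})&&(\sigma=\bar\pi_n).
\end{aligned}
$$
Iterating the first line gives
$$
\sup_{\pi\in\Pi_{\mathrm M}}q(\eta^\pi,\eta_n)\le\theta^n\sup_{\pi\in\Pi_{\mathrm M}}q(\eta^\pi,\eta_0). \tag{8}
$$
In the third line, bound $q(\eta_n,\eta^{\bar\pi_n})$ by $q(\eta_n,\eta_{n+1})+q(\eta_{n+1},\eta^{\bar\pi_n})$ and rearrange. Then iterate the second line. For every $\sigma\in\Pi$, this gives
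$$
q(\eta_{n+1},\eta^{\bar\pi_n})\le\frac{\theta}{1-\theta}\,q(\eta_n,\eta_{n+1})\le\frac{\theta^{n+1}}{1-\theta}\,q(\eta_0,\eta_1)\le\frac{\theta^{n+1}}{1-\theta}\,q(\eta_0,T_\sigma\eta_0), \tag{9}
$$
where the last step uses (a), (c) and $T_\sigma\eta_0\preceq\eta_1$.

*Discounted case.* By (d) and Lemma 4, Equation 8 gives (4). By (d), Equation 9 gives
$$
F\eta_{n+1}-F\eta^{\bar\pi_n}\le\frac{L\gamma^{n+1}}{1-\gamma}\inf_{\sigma\in\Pi}\overline{\mathrm w}(T_\sigma\eta_0,\eta_0).
$$
Adding (4) at index $n+1$ yields (5).

*Finite-horizon case.* Let $n\ge H$. By (e), Equations 8 and 9 give $q(\eta^\pi,\eta_{n+1})\le\frac13$ for all $\pi\in\Pi_{\mathrm M}$, and $q(\eta_{n+1},\eta^{\bar\pi_n})\le\frac12$. Both are below 1, so by (e) and Lemma 4,
$$
F^*\le F\eta_{n+1}\le F\eta^{\bar\pi_n}\le F^*.
$$
If $\eta_0=\delta_0$ at terminal states, it agrees there with every $\eta^\pi$ and every $T_\sigma\eta_0$. The same argument then applies with $H-1$ in place of $H$. ∎

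**Proof of Theorem 2.** Let $\zeta\doteq T_{\pi_{n+1}}\eta^{\pi_n}$. By hypothesis, $T_\sigma\eta^{\pi_n}\preceq\zeta$ for all $\sigma\in\Pi$. Taking $\sigma=\pi_n$ gives $\eta^{\pi_n}\preceq\zeta$. By (3) and (a)–(c),
$$
q(\zeta,\eta^{\pi_{n+1}})\le\theta\,q(\eta^{\pi_n},\eta^{\pi_{n+1}})\le\theta\,q(\zeta,\eta^{\pi_{n+1}}).
$$
The left-hand side is therefore zero, and $T_\sigma\eta^{\pi_n}\preceq\zeta\preceq\eta^{\pi_{n+1}}$ for all $\sigma$.

Thus $\eta_n\doteq\eta^{\pi_n}$ satisfies the left half of (7), which is the only half used to derive (8). The discounted claim follows from (8), (d) and Lemma 4. In the finite-horizon case, $\eta^{\pi_0}=\delta_0$ at terminal states, so (8) and (e) give $q(\eta^\pi,\eta^{\pi_n})\le3^{H-1-n}<1$ for $n\ge H$ and $\pi\in\Pi_{\mathrm M}$. By (e) and Lemma 4, $F\eta^{\pi_n}=F^*$. ∎

### 3.5 Previous Distributional Dynamic Programming Results

The closest work is that of Ávila Pires et al. (2025), and we know of no other proof of their theorems in this generality. Their value iteration proof uses their Lemmas 14, 15, 26, 29 and 33, Propositions 24, 31 and 32, and Theorem 25. We keep two ingredients and reprove both. Part (c) of Lemma 6 is their monotonicity argument, and part (d) rests on the usual Wasserstein estimate for policy evaluation (Bellemare et al., 2017). The longer steps are replaced as follows.

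| Task | Original proof | This proof |
|---|---|---|
| History-based policies | Induction over eventually stationary policies, using policy improvement and truncation (Proposition 24) | Matching of marginals |
| Value iterates | Comparison of suprema over sequences of policies (Lemma 33) | One use of (6) |
| Greedy policies, discounted | A second such comparison and an infinite telescoping sum | Two uses of (6) |
| Greedy policies, finite horizon | A separate argument by policy improvement (Lemma 15) | The same two uses of (6) |

Moghimi et al. (2026) extend stock augmentation to general discounting. Their finite-horizon theorem concerns time-dependent policies obtained by backward induction from $\delta_0$. Sargent and Stachurski (2025) and Peng et al. (2026) study DP on partially ordered spaces without assuming a contraction. They optimize over stationary policies, and their general convergence theorems do not supply the bounds (4) and (5).

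Our tools also have precedents. The construction in Lemma 4 is due to Derman and Strauch (1966). Bäuerle et al. (2025, Proposition 2.1) apply it to states paired with accumulated rewards in finite MDPs. Forcing a contraction by taking a weighted supremum over products of operators goes back to Rota and Strang (1960). Lawvere (1973) treats preorders as asymmetric distances, and Tseng (1990) uses weights to make terminating MDPs contractive. Equation 9 is a version of the classic residual bound (MacQueen, 1966; Denardo, 1967). Our contribution is the shortfall $q$, which makes these classic arguments available for a general $K$.

## 4 Conclusion

Distributional value iteration is a contraction when iterates are compared by what the objective can lose. This explains why the objective values obey classic bounds even when the distributions fail to converge. Ávila Pires et al. (2025) suggested that their proofs could be simplified if an optimal return distribution were known to exist. The proof above does not need one.

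## Appendix A. Analysis of Distributional Dynamic Programming

### A.1 History-Based Policies

**Proof of Lemma 4.** Run $\rho$ from $x=(s,c)$. Since $\mathcal A$ is finite, we can choose $\sigma_t\in\Pi$ with $\sigma_t(a\mid X_t)=\mathbb P(A_t=a\mid X_t)$ almost surely. Let $\pi\doteq(\sigma_0,\sigma_1,\ldots)$, also started from $x$.

If $X_t$ has the same law under $\pi$ and $\rho$, then so does $(X_t,A_t)$, and hence so does $X_{t+1}$. By induction, $\gamma^tC_t$ has the same law under both policies for every $t$. By (1), it converges almost surely to $c$ plus the return. The two returns therefore have the same law. ∎

### A.2 Contraction

**Proof of Lemma 6.** Part (a) holds because $\varphi(u+v)\le\varphi(u)+\varphi(v)$. Part (b) holds because $P\in\mathcal P_k$ implies $PT_\sigma\in\mathcal P_{k+1}$. The terms with $k=0$ give the "only if" in (c), the first inequality in (d), and the first claim in (e).

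For the "if" in (c), it suffices to show that each $T_\sigma$ preserves $\preceq$. Let $\eta\preceq\eta'$. At terminal states, $T_\sigma\eta$ and $T_\sigma\eta'$ coincide. From any other $x=(s,c)$, take one step with $\sigma$, and draw $G\sim\eta(X_1)$ and $G'\sim\eta'(X_1)$.

Given $X_1=y$, the laws of $C_1+G$ and $C_1+G'$ have $K$-values $(F\eta)(y)\le(F\eta')(y)$. Both variables are integrable, so mixing over $X_1$ (Lemma 7) gives $K(C_1+G)\le K(C_1+G')$. Since $\gamma C_1=c+R_1$, indifference to $\gamma$ gives
$$
(FT_\sigma\eta)(x)=K\big(\gamma(C_1+G)\big)\le K\big(\gamma(C_1+G')\big)=(FT_\sigma\eta')(x).
$$

For the upper bounds, let $P=T_{\sigma_0}\cdots T_{\sigma_{k-1}}$, and take $k$ steps from $x$ with $A_t\sim\sigma_t(X_t)$. Unrolling the definition of $T_\sigma$ shows that $(P\eta)(x)$ is the law of
$$
\sum_{t<k}\gamma^tR_{t+1}+\gamma^kIG,\qquad G\sim\eta(X_k)\text{ given the trajectory}. \tag{10}
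$$
Here $I=0$ if $k\ge1$ and $S_{k-1}$ is terminal, and $I=1$ otherwise.

*Discounted case.* Given the trajectory, a 1-Lipschitz function of (10) is a $\gamma^k$-Lipschitz function of $G$. Replacing $\eta$ by $\eta'$ thus changes its expectation by at most $\gamma^k\overline{\mathrm w}(\eta,\eta')$. By (2), $\overline{\mathrm w}(P\eta,P\eta')\le\gamma^k\overline{\mathrm w}(\eta,\eta')$. Shifting by $c$ preserves $\mathrm w$, so $|FP\eta-FP\eta'|\le L\gamma^k\overline{\mathrm w}(\eta,\eta')$. This proves (d).

*Finite-horizon case.* If $k>H$, then $I=0$ almost surely, so $P\eta=P\eta'$. Only terms with $k\le H$ contribute to $q$, and each is at most $3^H$. If $\eta$ and $\eta'$ agree at terminal states, the terms with $k=H$ also vanish, because $S_H$ is terminal. This proves (e). ∎

## Appendix B. Analysis of the Conditions

The uniform moment bound in Definition 3 can be dropped. The idea is to dilute the components that have large moments.

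**Lemma 7 (Integrable Mixtures).** *Let $K$ be indifferent to mixtures, and let $\mu,\mu':\mathcal X\to\mathcal D$ be kernels with $K\mu(y)\le K\mu'(y)$ for all $y$. If $\lambda$ is a distribution on $\mathcal X$ with $\int\mu\,d\lambda,\int\mu'\,d\lambda\in\mathcal D$, then $K(\int\mu\,d\lambda)\le K(\int\mu'\,d\lambda)$.*

**Proof.** The function $g(y)\doteq1+\mathrm w(\mu(y),\delta_0)+\mathrm w(\mu'(y),\delta_0)$ is $\lambda$-integrable. Choose $b$ so that $B\doteq\{g\le b\}$ satisfies $\varepsilon\doteq\int_{B^c}g\,d\lambda<1$. In particular, $\lambda(B)>0$. Let $\beta,\beta'$ be the mixtures of $\mu,\mu'$ under $\lambda(\cdot\mid B)$. Definition 3, applied with both kernels replaced by $\delta_0$ outside $B$, gives $K\beta\le K\beta'$.

Set $h\doteq\mathbb I_{B^c}/g$ and
$$
\eta\doteq h\mu+(1-h)\beta,\qquad\eta'\doteq h\mu'+(1-h)\beta',\qquad\tilde\lambda\doteq g\,\mathbb I_{B^c}\lambda+(1-\varepsilon)\,\lambda(\cdot\mid B).
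$$
The first moments of $\eta$ and $\eta'$ are at most $1+b$, so both lie in $\mathcal E$. Definition 3, applied to two-component mixtures, gives $K\eta(y)\le K\eta'(y)$ for each $y$. The measure $\tilde\lambda$ is a probability with $h\,d\tilde\lambda=\mathbb I_{B^c}\,d\lambda$, so
$$
\int\eta\,d\tilde\lambda=\int_{B^c}\mu\,d\lambda+\lambda(B)\,\beta=\int\mu\,d\lambda,
$$
and likewise $\int\eta'\,d\tilde\lambda=\int\mu'\,d\lambda$. Applying Definition 3 to $\eta$, $\eta'$ and $\tilde\lambda$ completes the proof. ∎
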